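# MEANS, MEDIANS AND SYMMETRIC DUALITY IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider pairs of multiobjective fractional programs with a common objective and arbitrary local constraints, on $y$ in the primal and on $x$ in the dual. The pair is assumed to meet a mild feasibility condition and to satisfy weak duality for all positive $C^2$ data with the usual convexity properties. Unless both variables are scalar, its nonnegative feasible points must then satisfy Mond-Weir constraints. If at least three ratios carry weight, each logarithmic gradient is weighted by a constant times a mean of its numerator and denominator, and every choice of means gives duality. If the constraints depend on the ratios alone, only one ratio can carry weight. With two scalar variables, such constraints are governed instead by generalized medians.

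*Mathematics subject classification:* 90C29, 90C32, 90C46.

## 1. Introduction

Symmetric duality began with Dorn's work on quadratic programs [6], and was carried over to convex-concave functions by Dantzig, Eisenberg and Cottle [5]. Mond and Weir [10] introduced a pair in which the two programs share one objective function. That pair was adapted to a ratio by Chandra, Craven and Mond [4], and to several objectives by Weir and Mond [13].

Weir [12] treated several ratios $q_i=n_i/d_i$. His constraints involve a weighted sum of gradients, which he writes in two ways:
$$\sum_i\omega_i(d_i\nabla n_i-n_i\nabla d_i)\qquad\text{and}\qquad\sum_i\omega_i(\nabla n_i-q_i\nabla d_i).\tag{1}$$
Both sums change when a numerator and its denominator are multiplied by the same constant. The two are also not interchangeable: weak duality holds for the second and, as Section 5 shows, fails for the first. Which constraints, then, give weak duality, and can they be made to depend on the ratios alone?

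Later papers extend Weir's pair to nondifferentiable and higher order programs [14, 15]. Particular fractional duals are compared in [3], and an axiomatic approach to the construction of duals is given in [9]. We know of no earlier result which determines the possible constraints.

This paper answers both questions for pairs whose objective is the vector of ratios and which satisfy the locality, feasibility and weak duality conditions of Section 2. No weights, continuity or symmetry are assumed. Section 3 establishes duality for a family of pairs, among them those built on
$$\sum_i\omega_iM_i(n_i,d_i)\,\nabla\log(n_i/d_i),\tag{2}$$
where the $M_i$ are arbitrary monotone homogeneous means. Section 4 shows that, unless both variables are scalar, the nonnegative feasible points of any pair are feasible for a unique member of this family. That member has the form (2), except possibly when exactly two ratios carry weight. If the constraints depend on the ratios alone, just one ratio carries weight. With two scalar variables medians become possible, so the restriction on dimension cannot be dropped.

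The last two conclusions resemble the theorems of Arrow [1] and Black [2] in social choice; see [7] for a survey and [11] for generalized medians. No result of that theory is used.

## 2. Notation and preliminaries

The vector inequalities $x>y$ and $x\geqq y$ are read componentwise. We write $e$ for a vector of ones, $e_i$ for a unit vector and $Ja$ for the Jacobian matrix of a map $a$. A feasible point of a minimization problem, with value $q$, is *efficient* if no feasible value $q'\ne q$ has $q'\leqq q$. It is *weakly efficient* if none has $q'<q$. For maximization the inequalities are reversed.

Fix $k\ge2$ and $\ell,m\ge1$. Put
$$Z=\{(n,-d): n,d\in\mathbb R^k,\ n>0,\ d>0\},\qquad f(n,-d)=(n_1/d_1,\dots,n_k/d_k).$$
Then $Z$ is open and convex, and $z<z'$ implies $f(z)<f(z')$.

A *kernel* is a $C^2$ map $K=(n,-d):X\times Y\to Z$ whose components are convex in $x$ and concave in $y$, where $X\subset\mathbb R^\ell$ and $Y\subset\mathbb R^m$ are open convex sets. These are the convexity assumptions of [12]. We require positivity throughout $X\times Y$, and therefore allow the domain to vary, since a positive concave function on a whole space is constant.

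A *concave section* is a $C^2$ map $a:Y\to Z$ with concave components, and a *convex section* is a $C^2$ map $b:X\to Z$ with convex components. A concave section is *confined* if $Y$ lies in the open positive orthant and contains a compact convex set in which every function $\nu\cdot a$, $\nu\geqq0$, attains its maximum over $Y$. For convex sections, read minimum.

Suppose that a set $P(a)\subset Y$ is assigned to every concave section and a set $D(b)\subset X$ to every convex section. Each kernel then gives two programs:

(P) minimize $f(K(x,y))$ subject to $y\in P(K(x,\cdot))$, $x\geqq0$;

(D) maximize $f(K(u,v))$ subject to $u\in D(K(\cdot,v))$, $v\geqq0$.

We call $(P,D)$ a *local dual pair* if the following hold.

**(L)** If two concave sections $a,\tilde a$ agree near $y$, then $y\in P(a)$ if and only if $y\in P(\tilde a)$. The same holds for convex sections and $D$.

**(F)** The sets $P(a)$ and $D(b)$ are nonempty for confined sections.

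**(W)** For no kernel does a feasible value $q$ of (P) and a feasible value $p$ of (D) satisfy $q<p$.

Condition (F) excludes the empty programs, which satisfy (L) and (W). Since the weak duality theorem of [12] compares points with the same $\omega$, we regard each fixed $\omega$ there as defining one pair.

A *mean* is a function $M:(0,\infty)^2\to(0,\infty)$ which is nondecreasing in each argument, is homogeneous of degree one, and has $M(1,1)=1$.

## 3. Duality

A *rule* assigns to each $q>0$ in $\mathbb R^k$ a nonzero vector $\lambda(q)\geqq0$ in $\mathbb R^k$. Rules differing by a positive scalar function of $q$ are identified. A rule gives the following programs.

**Primal (FP$_\lambda$)**

minimize $q=f(K(x,y))$ subject to
$$G:=\sum_{i=1}^k\lambda_i(q)(\nabla_yn_i-q_i\nabla_yd_i)\leqq0,\qquad y\cdot G\ge0,\qquad x\geqq0.$$

**Dual (FD$_\lambda$)**

maximize $p=f(K(u,v))$ subject to
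$$H:=\sum_{i=1}^k\lambda_i(p)(\nabla_xn_i-p_i\nabla_xd_i)\geqq0,\qquad u\cdot H\le0,\qquad v\geqq0.$$

The conditions on $G$ and $H$ are equivalent, respectively, to
$$(v-y)\cdot G\le0\ \text{ for all }v\geqq0,\qquad (x-u)\cdot H\ge0\ \text{ for all }x\geqq0.\tag{3}$$
The rule is *admissible* if
$$\lambda_i(p)\lambda_j(q)q_j\le\lambda_i(q)\lambda_j(p)p_j\qquad\text{for all }i,j\text{ whenever }q\leqq p.\tag{4}$$

**LEMMA 1.** *For an admissible rule, the support $I=\{i:\lambda_i(q)>0\}$ is independent of $q$, and $\lambda/(e\cdot\lambda)$ is continuous. If $|I|\ne2$, the rule has the form*
$$\lambda_i(q)=\omega_iM_i(q_i,1)/q_i,\tag{5}$$
*where $0\neq\omega\geqq0$ and the $M_i$ are means. Conversely, every rule* (5) *is admissible.*

**PROOF.** Let $q\leqq p$. If $\lambda_i(q)=0$, then (4), with $j$ chosen so that $\lambda_j(q)>0$, gives $\lambda_i(p)=0$. If $\lambda_j(p)=0$, then (4), with $i$ chosen so that $\lambda_i(p)>0$, gives $\lambda_j(q)=0$. Any two vectors have a common upper bound, so $I$ is constant.

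For $i,j\in I$ put $\rho_{ij}=\lambda_i/\lambda_j$. Condition (4) becomes
$$q_i/p_i\le\rho_{ij}(p)/\rho_{ij}(q)\le p_j/q_j\qquad(q\leqq p).\tag{6}$$
Comparing two nearby vectors with their componentwise maximum proves continuity. By (6), $\rho_{ij}$ depends only on $q_i$ and $q_j$.

The case $|I|=1$ is trivial. For $|I|\ge3$ we use a separability argument of the kind going back to Leontief [8]. For $i\in I$ and $t>0$ put
$$g_i(t)=\lambda_s(e)\,\rho_{is}(e+(t-1)e_i),\qquad s\in I\setminus\{i\}.$$
This is independent of $s$, since $\rho_{ss'}$ does not depend on $q_i$ when $s,s'\ne i$. Given distinct $i,j\in I$, choose a third index $s\in I$. Setting $q_s=1$ does not alter $\rho_{ij}(q)$, and so
$$\rho_{ij}(q)=\rho_{is}/\rho_{js}=g_i(q_i)/g_j(q_j).$$
By (6), $g_i(t)$ is nonincreasing and $tg_i(t)$ is nondecreasing. Hence $M_i(n,d)=ng_i(n/d)/g_i(1)$ is a mean. This gives (5), with $\omega_i=g_i(1)$ on $I$ and $\omega_i=0$ elsewhere.

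Conversely, (5) and $q\leqq p$ give $\lambda_i(p)\le\lambda_i(q)$ and $\lambda_j(q)q_j\le\lambda_j(p)p_j$. Their product is (4). ∎

For the rule (5), the sums $G$ and $H$ take the form (2). When $|I|=2$, condition (6) allows further rules, such as $\lambda(q)=(q_1+q_2,\,q_1)$ for $k=2$.

**THEOREM 1** (weak duality). *Let $\lambda$ be admissible, with support $I$. Let $(x,y)$ be feasible for* (FP$_\lambda$) *and $(u,v)$ for* (FD$_\lambda$)*, with values $q$ and $p$. If $q\leqq p$, then $q_i=p_i$ for every $i\in I$.*

**PROOF.** The function $\sum_i\lambda_i(q)(n_i-q_id_i)(x,\cdot)$ is concave, and at $y$ it has value $0$ and gradient $G$. By (3) it is nonpositive at $v$. Similarly, $\sum_i\lambda_i(p)(n_i-p_id_i)(\cdot,v)$ is nonnegative at $x$. Thus, with $n$ and $d$ evaluated at $(x,v)$,
$$\sum_i\lambda_i(q)n_i\le\sum_j\lambda_j(q)q_jd_j,\qquad \sum_j\lambda_j(p)p_jd_j\le\sum_i\lambda_i(p)n_i.$$
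All four sums are positive. Multiplying the inequalities gives
$$\sum_{i,j}n_id_j\big[\lambda_i(q)\lambda_j(p)p_j-\lambda_i(p)\lambda_j(q)q_j\big]\le0.$$
By (4) every bracket is nonnegative, so every bracket vanishes. Now take $i=j\in I$. ∎

**THEOREM 2** (strong duality). *Let $\lambda$ be admissible, and let $X_0\subset X\cap\mathbb R^\ell_+$ and $Y_0\subset Y\cap\mathbb R^m_+$ be nonempty, compact and convex. Suppose that, for all $\nu\geqq0$ and $(x,y)\in X_0\times Y_0$, the minimum of $\nu\cdot K(\cdot,y)$ over $X\cap\mathbb R^\ell_+$ is attained in $X_0$, and the maximum of $\nu\cdot K(x,\cdot)$ over $Y\cap\mathbb R^m_+$ is attained in $Y_0$. Then some point is feasible and weakly efficient for both* (FP$_\lambda$) *and* (FD$_\lambda$)*. If $\lambda>0$, it is efficient for both.*

**PROOF.** By Lemma 1 we may take $\lambda$ continuous. For $(x,y)\in X_0\times Y_0$ put $q=f(K(x,y))$ and
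$$\nu=(\lambda_1(q),\dots,\lambda_k(q),\,q_1\lambda_1(q),\dots,q_k\lambda_k(q)).$$
Assign to $(x,y)$ the set $\arg\min_{X_0}\nu\cdot K(\cdot,y)\times\arg\max_{Y_0}\nu\cdot K(x,\cdot)$. This correspondence on a compact convex set has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. By hypothesis, its coordinates are also optimal over $X\cap\mathbb R^\ell_+$ and $Y\cap\mathbb R^m_+$. The first order conditions for this are (3). Theorem 1 gives the assertions on efficiency. ∎

Applying Theorem 2 to kernels which depend on only one variable verifies (F). Hence **every admissible rule defines a local dual pair**. The fixed point argument, and so (F), holds equally for any nonnegative weights which depend continuously on $K(x,y)$.

## 4. The general local dual pair

**THEOREM 3** (necessity). *Suppose that $\ell+m\ge3$ or $k=2$, and let $(P,D)$ be a local dual pair. There is a unique admissible rule $\lambda$ such that, for every kernel, each nonnegative feasible point of* (P) *is feasible for* (FP$_\lambda$) *and each nonnegative feasible point of* (D) *is feasible for* (FD$_\lambda$).

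The proof rests on four lemmas, which hold in all dimensions. The first uses the standard devices of a cut-off function and a smoothed maximum.

**LEMMA 2.** *Let $b$ be a real convex $C^2$ function near $u\in\mathbb R^\ell$. Let $x\ne u$, $w>b(u)+\nabla b(u)\cdot(x-u)$ and $\delta>0$. There is a convex $C^2$ function $\tilde b$ on $\mathbb R^\ell$, equal to $b$ near $u$, such that $\tilde b(x)=w$ and*
$$|\tilde b((1-s)x+su)-(1-s)w-sb(u)|\le2\delta\qquad(0\le s\le1).$$

**PROOF.** Take $u=0$, and let $T$ be the affine function tangent to $b$ at $0$. Let $\chi$ be smooth, equal to $1$ for $|h|\le1$ and to $0$ for $|h|\ge2$. Let $\psi$ be smooth, convex and Lipschitz, vanishing for $|h|\le\frac12$, with Hessian at least the identity for $1\le|h|\le2$. One may take $\psi(h)=g(|h|)$, where $g=0$ on $[0,\frac12]$ and $g''$ is nonnegative, compactly supported and at least $8$ on $[\frac34,2]$.

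Since $b-T$ vanishes to first order at $0$, the Hessian of $\chi(h/\varepsilon)(b-T)(h)$ has norm at most a constant $C$ for all small $\varepsilon>0$. Put
$$b_\varepsilon(h)=T(h)+\chi(h/\varepsilon)(b-T)(h)+C\varepsilon^2\psi(h/\varepsilon).$$
Its Hessian is positive semidefinite in each of the regions $|h|<\varepsilon$, $\varepsilon\le|h|\le2\varepsilon$ and $|h|>2\varepsilon$. So $b_\varepsilon$ is convex on $\mathbb R^\ell$. It equals $b$ near $0$, and tends to $T$ uniformly on bounded sets as $\varepsilon\to0$.

Let $S$ be affine, with $S(x)=w$ and $S(0)=b(0)-\delta$. Let $\theta$ be a smooth convex function with $\theta(t)=|t|$ for $|t|\ge\varepsilon$, and put
$$\tilde b=\tfrac12\big(b_\varepsilon+S+\theta(b_\varepsilon-S)\big).$$
This is convex, because $t+\theta(t)$ is convex and nondecreasing. For small $\varepsilon$ it equals $b$ near $0$ and $S$ near $x$. On $[0,x]$ it tends uniformly to $\max(T,S)$, which is within $\delta$ of the chord. ∎

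Now fix a local dual pair. Let $\mathcal P$ be the closure in $Z\times\mathbb R^{2k}$ of the set of all
$$\big(a(y),\,Ja(y)(v-y)\big),\qquad y\in P(a),\quad y\geqq0,\quad v\geqq0,$$
where $a$ ranges over the concave sections. Similarly, let $\mathcal D$ be the closure of the set of all $(b(u),Jb(u)(x-u))$ with $u\in D(b)$, $u\geqq0$, $x\geqq0$. The points $v$ and $x$ need not lie in the domains of the sections. If $(z,\zeta)$ belongs to either set, so does $(z,\tau\zeta)$ for $0\le\tau\le1$.

**LEMMA 3.** *Let $(z,\zeta)\in\mathcal P$, $(z',\zeta')\in\mathcal D$ and $f(z)<f(z')$. Then no $w\in Z$ satisfies $z'+\zeta'<w<z+\zeta$.*

**PROOF.** Suppose that some $w$ does. All the inequalities are strict, so we may assume that
$$(z,\zeta)=(a(y),Ja(y)(v-y)),\qquad(z',\zeta')=(b(u),Jb(u)(x-u))$$
as in the definitions, with $v\ne y$ and $x\ne u$. Apply Lemma 2 to the components of $b$ and of $-a$. This gives a convex map $\tilde b$ and a concave map $\tilde a$, agreeing with $b$ near $u$ and with $a$ near $y$, such that $\tilde b(x)=\tilde a(v)=w$.

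Choose real affine functions $s,t$ with $s(x)=t(v)=0$ and $s(u)=t(y)=1$, and put
$$K(\xi,\eta)=\tilde b(\xi)+\tilde a(\eta)-w+s(\xi)t(\eta)(2w-z-z').$$
The components of $K$ are convex-concave. On $[x,u]\times[v,y]$ they are within $4\delta$ of those of
$$s(1-t)z'+t(1-s)z+\big((1-s)(1-t)+st\big)w,$$
which lies in the convex hull of $z,z',w$, a compact subset of $Z$. For small $\delta$, therefore, $K$ is a kernel on a product of convex neighbourhoods of the two segments.

Since $K(x,\cdot)=\tilde a$ and $K(\cdot,v)=\tilde b$, condition (L) makes $(x,y)$ feasible for (P) and $(u,v)$ feasible for (D). Their values are $f(z)<f(z')$, contrary to (W). ∎

**LEMMA 4.** *For each $z\in Z$ and each $2k\times m$ matrix $R$, there is $c\in\mathbb R^m$ with $|c|\le\|R\|+1$ such that*
$$(z,\,R\eta-(c\cdot\eta)e)\in\mathcal P\qquad\text{for all }\eta\in\mathbb R^m.$$
*The same holds for $\mathcal D$, with $\ell$ in place of $m$.*

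**PROOF.** Put $h=(y-e)/\varepsilon^2$, and on the ball $|h|<\|R\|+1$ define
$$a(y)=z+\varepsilon\big(Rh-\tfrac12|h|^2e\big).$$
For small $\varepsilon$ this is a concave section with domain in the positive orthant. If $\nu\geqq0$ and $\nu\cdot e=1$, then $\nu\cdot a$ is greatest at $h=R^t\nu$, where $|h|\le\|R\|$. So $a$ is confined, and (F) gives a point $y_\varepsilon\in P(a)$.

Along a sequence $\varepsilon\to0$, the corresponding $h_\varepsilon$ converge to some $c$, and $a(y_\varepsilon)\to z$. For fixed $\eta$ and small $\varepsilon$, the point $v=y_\varepsilon+\varepsilon\eta$ is positive, and
$$Ja(y_\varepsilon)(v-y_\varepsilon)=R\eta-(h_\varepsilon\cdot\eta)e.$$
Now pass to the limit. For $\mathcal D$, use the convex section $z-\varepsilon(Rh-\frac12|h|^2e)$ and replace $\eta$ by $-\eta$. ∎

For $z\in Z$ with $f(z)=q$, and $r=(\alpha,\beta)\in\mathbb R^k\times\mathbb R^k$, define $s(z,r)\in\mathbb R^k$ by $s_i=\alpha_i+q_i\beta_i$. If $w=(n,-d)\in Z$, then
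$$s_i(z,w-z)=n_i-q_id_i.\tag{7}$$

**LEMMA 5.** *There is a continuous function $\phi:Z\times\mathbb R^{2k}\to\mathbb R$ with the following properties.*

(a) *$\phi(z,r)$ is the only number $c$ such that $(z,\tau(r-ce))\in\mathcal P$ for all real $\tau$. It is also the only such number for $\mathcal D$. Consequently*
$$\phi(z,\tau r+ce)=\tau\phi(z,r)+c\qquad(\tau,c\in\mathbb R).\tag{8}$$

(b) *$\phi\le0$ on $\mathcal P$ and $\phi\ge0$ on $\mathcal D$.*

(c) *If $f(z)\leqq f(z')$, $w\in Z$ and $\phi(z,w-z)\le0$, then $\phi(z',w-z')\le0$.*

(d) *For fixed $z$, $\phi(z,r)$ depends only on $s(z,r)$. Its sign depends only on $f(z)$ and $s(z,r)$.*

**PROOF.** Call $c$ a *primal slope* of $(z,r)$ if $(z,\tau(r-ce))\in\mathcal P$ for all real $\tau$, and define *dual slopes* using $\mathcal D$. By Lemma 4 there are slopes of both kinds with $|c|\le|r|+1$.

Fix $(z,r)$. For large $j$ choose such dual slopes $c_j$ of $(z+e/j,r)$, and let $\phi$ be the limit of a subsequence. We claim that, for $\sigma=\pm1$ and real $c$,
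$$(z,\sigma(r-ce))\in\mathcal P\quad\text{implies}\quad\sigma(\phi-c)\le0.\tag{9}$$
Otherwise, for small $\tau>0$ there is $w\in Z$ with
$$z+\tau\sigma(r-\phi e)<w<z+\tau\sigma(r-ce).$$
The left side is a limit of the points $z+e/j+\tau\sigma(r-c_je)$, and $f(z)<f(z+e/j)$. This contradicts Lemma 3.

By (9), every primal slope of $(z,r)$ equals $\phi$. Denote it by $\phi(z,r)$. This function is locally bounded, and its graph is closed because $\mathcal P$ is closed. Hence it is continuous.

Next, if $(z,\sigma(r-ce))\in\mathcal D$, then $\sigma(\phi(z,r)-c)\ge0$. This follows like (9), by comparison with the primal slopes $\phi(z-e/j,r)$, which tend to $\phi(z,r)$. So every dual slope also equals $\phi(z,r)$. Uniqueness gives (8), which completes (a). Taking $\sigma=1$ and $c=0$ gives (b).

Suppose that (c) fails. Replace $w$ by $w-\delta e$ and $z'$ by $z'+\delta e$, with $\delta>0$ small. By (8) and continuity we then have $f(z)<f(z')$ and
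$$c:=\phi(z,w-z)<0<\phi(z',w-z')=:c'.$$
By (a), $(z,w-z-ce)\in\mathcal P$ and $(z',w-z'-c'e)\in\mathcal D$. Since $w-c'e<w<w-ce$, this contradicts Lemma 3.

For (d), let $f(z)=f(z')$. Applying (c) in both directions, to $w$ and to $w+\delta e$ for small $\delta>0$, shows that
$$\operatorname{sign}\phi(z,w-z)=\operatorname{sign}\phi(z',w-z')\qquad(w\in Z).\tag{10}$$
Let $s(z,h)=0$. To prove $\phi(z,r+h)=\phi(z,r)$ we may assume, by (8), that $\phi(z,r)=0$ and that $r$ and $h$ are small. By (7), the point $z'=z+h/2$ has $f(z')=f(z)$. Taking $w=z-r$ in (10) gives $\phi(z',-r-h/2)=0$, and hence $\phi(z',r+h/2)=0$. Taking $w=z+r+h$ now gives $\phi(z,r+h)=0$.

Finally, let $z'$ be any point with $f(z')=f(z)$, and let $r$ be small. By (10), $\phi(z,r)$ has the sign of $\phi(z',r+z-z')=\phi(z',r)$. Homogeneity extends this to all $r$. ∎

**PROOF OF THEOREM 3.** We first show that $\phi(z,\cdot)$ is linear. If $m\ge2$ or $\ell\ge2$, apply Lemma 4 to a matrix whose first two columns are arbitrary vectors $r_1,r_2$. By Lemma 5(a),
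$$\phi(z,\eta_1r_1+\eta_2r_2)=\eta_1c_1+\eta_2c_2\qquad\text{for all }\eta_1,\eta_2,$$
which proves linearity. If $k=2$, choose $r_0$ so that $s(z,r_0)$ and $s(z,e)$ form a basis of $\mathbb R^2$. Then $s(z,r)=s(z,\tau r_0+ce)$ with $\tau$ and $c$ linear in $r$, and linearity follows from Lemma 5(d) and (8).

By Lemma 5(d) we can therefore write
$$\phi(z,r)=\lambda\cdot s(z,r),\qquad\sum_i\lambda_i(1+q_i)=\phi(z,e)=1,$$
where $q=f(z)$. Two nonzero linear forms which everywhere have the same sign are proportional. So Lemma 5(d) and this normalization show that $\lambda$ depends only on $q$.

For small $r<0$, apply Lemma 5(c) to the points $z+r$ and $z$, with $w=z+r$. It gives $\phi(z,r)\le0$. Hence $\lambda(q)\geqq0$, and $\lambda$ is a rule. Lemma 5(b) now says that the nonnegative feasible points of (P) and (D) satisfy (3).

Let $q\leqq p$ and $n,d>0$. By (7) and Lemma 5(c),
$$\sum_h\lambda_h(q)(n_h-q_hd_h)\le0\quad\text{implies}\quad\sum_h\lambda_h(p)(n_h-p_hd_h)\le0.$$
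The first sum vanishes for $n=\lambda_j(q)q_je_i+\delta q$ and $d=\lambda_i(q)e_j+\delta e$. Letting $\delta\downarrow0$ in the second gives (4). Thus $\lambda$ is admissible.

We prove uniqueness in a stronger form, for use in Section 5.

**(U)** *Let $\mu$ be a continuous $\mathbb R^k$-valued function on an open set $Z'\subset Z$. Suppose that every nonnegative feasible point of* (P) *with $K(x,y)\in Z'$ satisfies the first condition in* (3) *with weights $\mu(K(x,y))$. Then $\mu(z)$ is a multiple of $\lambda(f(z))$ for each $z\in Z'$.*

Indeed, every concave section is a section of a kernel independent of $x$. So, by continuity, $\mu(z)\cdot s(z,\zeta)\le0$ for all $(z,\zeta)\in\mathcal P$ with $z\in Z'$. By Lemma 5(a), this applies to both $\zeta$ and $-\zeta$ whenever $\lambda\cdot s(z,\zeta)=0$. Hence $\mu(z)$ is orthogonal to every vector orthogonal to $\lambda(f(z))$, which proves (U). Since admissible rules may be taken continuous, uniqueness follows. ∎

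Call a pair *intrinsic* if $P$ and $D$ are unchanged when each $(n_i,d_i)$ is replaced by $(t_in_i,t_id_i)$, for arbitrary constants $t_i>0$. Any pair whose constraints depend only on the ratios is intrinsic.

A *majority family* is a family $\mathcal W$ of subsets of $\{1,\dots,k\}$ which is closed under enlargement and contains exactly one set from each complementary pair. Any two of its members intersect. Its *median* is
$$\operatorname{med}(s)=\max_{S\in\mathcal W}\ \min_{i\in S}s_i .$$
We have $\operatorname{med}(s)>c$ exactly when $\{i:s_i>c\}\in\mathcal W$, and so $\operatorname{med}(s)\le c$ exactly when $\{i:s_i\le c\}\in\mathcal W$. It follows that $\operatorname{med}(\tau s)=\tau\operatorname{med}(s)$ for all real $\tau$. When $\ell=m=1$, write $f_x$ and $f_y$ for the vectors of partial derivatives of the ratios.

**THEOREM 4** (intrinsic pairs). *Let $(P,D)$ be an intrinsic local dual pair.*

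(a) *If $\ell+m\ge3$ or $k=2$, the rule of Theorem* 3 *has exactly one nonzero component.*

(b) *If $\ell=m=1$, there is a majority family for which the nonnegative feasible points of* (P) *and* (D) *satisfy, respectively,*
$$\operatorname{med}(f_y)\le0,\quad y\operatorname{med}(f_y)\ge0;\qquad\operatorname{med}(f_x)\ge0,\quad u\operatorname{med}(f_x)\le0.\tag{11}$$

*Conversely, if $\ell=m=1$, the constraints* (11) *define an intrinsic local dual pair for every majority family.*

**PROOF.** Rescaling by $(t_1,\dots,t_k)$ preserves $\mathcal P$, and hence, by Lemma 5(a), the zero set of $\phi$. It fixes $q$ and multiplies $s_i$ by $t_i$. Suppose that $\phi(z,r)=0$ and that no $s_i(z,r)$ is zero. Then Lemma 5(d) makes $\phi(z,\cdot)$ vanish on an open set, contrary to (8). Thus $\phi\ne0$ whenever all the $s_i$ are nonzero. A linear form $\lambda\cdot s$ has this property only if exactly one $\lambda_i$ is nonzero, which proves (a).

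For $S\subset\{1,\dots,k\}$, let $O_S$ be the set of $(z,r)$ with $s_i>0$ on $S$ and $s_i<0$ off $S$. This set is connected, so $\phi$ has constant sign on it. Let $\mathcal W$ consist of those $S$ for which the sign is positive. By (8), $\mathcal W$ contains exactly one set from each complementary pair. Moreover,
$$S=\{i:s_i(z,r)>0\}\in\mathcal W\quad\text{implies}\quad\phi(z,r)>0,\tag{12}$$
because $(z,r-\delta e)\in O_S$ for small $\delta>0$.

Let $S\in\mathcal W$ and $S\subset S'$. Choose $r$ with $s(z,r)$ positive on $S$, zero on $S'\setminus S$ and negative elsewhere. For small $\delta>0$ we have $(z,r+\delta e)\in O_{S'}$, and $\phi$ is positive there by (12) and (8). So $S'\in\mathcal W$, and $\mathcal W$ is a majority family.

At a nonnegative primal feasible point, the vector $r=Ja(y)(v-y)$ has $s_i=d_i(v-y)(f_y)_i$. Lemma 5(b) and (12) give $(v-y)\operatorname{med}(f_y)\le0$ for every $v\ge0$. This is the first half of (11). The second half follows in the same way, using $r=-Jb(u)(x-u)$.

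Conversely, the constraints (11) are local and intrinsic. Let a concave section be confined by an interval $[\alpha,\beta]$. Each component has a maximum in that interval, so $Ja(\alpha)\geqq0\geqq Ja(\beta)$, and hence $f_y(\alpha)\geqq0\geqq f_y(\beta)$. The continuous function $\operatorname{med}(f_y)$ therefore has a zero. Convex sections are treated alike, and (F) follows.

Finally, let $(x,y)$ and $(u,v)$ be feasible, with values $q$ and $p$. Both of the sets
$$\{i:(v-y)(f_y)_i(x,y)\le0\},\qquad\{i:(x-u)(f_x)_i(u,v)\ge0\}$$
belong to $\mathcal W$, so they share an index $i$. Concavity of $(n_i-q_id_i)(x,\cdot)$ and convexity of $(n_i-p_id_i)(\cdot,v)$ give $p_i\le n_i(x,v)/d_i(x,v)\le q_i$. This proves (W). ∎

The hypothesis on $\ell,m,k$ in Theorem 3 is sharp. Let $\ell=m=1$ and $k\ge3$, and use the ordinary median of the first three components in (11). For any $z\in Z$ and any $i$, an affine section near $y=1$ can have $a(1)=z$ and $f_y(1)=e_i$. The point $y=1$ is then feasible. A rule as in Theorem 3 would need $\lambda_i(f(z))=0$ for every $i$, which is impossible.

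## 5. Special cases

(i) The mean $M_i(n,d)=n$ gives constant rules, that is, the second sum in (1) and the programs (FP′), (FD′) of [12]. These can now be characterized. In the setting of Theorem 3, suppose that $P$ is unchanged when $n_i$ is replaced by $n_i-c_id_i$, for any $c\geqq0$ which leaves the numerators positive. This replacement subtracts constants from the objectives and preserves $\nabla n_i-q_i\nabla d_i$.

By (L), each nonnegative primal feasible point with $q>c$ then satisfies the first condition in (3) with weights $\lambda(q-c)$. By (U), $\lambda(q-c)$ is proportional to $\lambda(q)$. Hence the rule is constant.

(ii) The first sum in (1), used in the programs (FP), (FD) of [12], is (2) with the product $n_id_i$ in place of a mean. The resulting pair satisfies (L) and (F), but its weights $\omega_id_i$ are not proportional to a function of $q$. By (U), weak duality fails for every $\omega>0$ whenever $\ell+m\ge3$ or $k=2$.

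For an explicit example take $X=Y=(-\frac1{12},2)$, $\omega=(\frac12,\frac12)$ and
$$n_1=1+5x+6y,\quad d_1=1,\qquad n_2=8-3y,\quad d_2=1+x.$$
These functions are affine, positive and bounded on $X\times Y$. At $(x,y)=(1,0)$ the primal sum is $\frac12(6-6)=0$, and at $(u,v)=(0,1)$ the dual sum is $\frac12(5-5)=0$. Both points are feasible, yet
$$q=(6,4)<(7,5)=p.$$
So the weak duality theorem of [12] does not pass from (FP′), (FD′) to (FP), (FD), as is stated there. The passage rescales $\omega$ differently in the two programs.

(iii) Taking the square root of that product restores duality. The geometric mean gives the sum
$$\sum_i\omega_i\,\frac{d_i\nabla n_i-n_i\nabla d_i}{\sqrt{n_id_i}}.$$
Suppose also that $X=Y$ and $n_i(x,y)=d_i(y,x)$. Then $\log(n_i/d_i)$ is skew symmetric and $\sqrt{n_id_i}$ is symmetric, so $H(y,x)=-G(x,y)$. Thus $(x,y)$ is primal feasible exactly when $(y,x)$ is dual feasible, and their objective values are componentwise reciprocals. In this sense the program is self dual.

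(iv) For programs without denominators, replace $Z$ by $\mathbb R^k$ and $f$ by the identity. Lemmas 2–4 and Lemma 5(a)–(c) hold with the same proofs. If $\ell+m\ge3$, the proof of Theorem 3 gives $\phi(z,r)=\omega(z)\cdot r$, with $\omega(z)\geqq0$ and $e\cdot\omega(z)=1$.

By Lemma 5(c), the half-spaces $\{w:\omega(z)\cdot(w-z)\le0\}$ increase with $z$. Nested half-spaces of $\mathbb R^k$ are parallel, so $\omega$ is constant. Hence, for $\ell+m\ge3$, the nonnegative feasible points of any local dual pair for convex-concave vector functions are feasible for the pair of Weir and Mond [13] with one fixed weight vector, zero weights being allowed.
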